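# Non-Gaussian Component Analysis without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-Gaussian component analysis (NGCA), a random vector $X\in\mathbb R^n$ is Gaussian on an unknown $m$-dimensional subspace, and its Gaussian part is independent of the rest. Goyal and Shetty find this subspace by minimizing the relative entropy of one-dimensional marginals, smoothed by Gaussian noise of size $t$. Independence is what keeps their descent from getting stuck. We ask what happens without it.

We show that dimension can take the place of independence. Under arbitrary dependence, once $mt^2$ exceeds an absolute constant, every local minimum has relative entropy $O(1/(mt^2))$. This is sharp in both $m$ and $t$. The proof needs only a thin-shell condition, so it also gives a central limit theorem at every local minimum for every isotropic log-concave distribution.

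As an application, suppose that $m\ge C\delta^{-4}$ and that nothing else is known about $X$. Entropy descent then finds a marginal that is $\delta$-close to Gaussian, in polynomial time and from a number of samples linear in $n$. For $m$ slightly below $1/\delta$, the same task is NP-hard.

## 1 Introduction

### 1.1 Motivation

Let $X\in\mathbb R^n$ be isotropic, so that $\mathbb EX=0$ and $\mathbb EXX^T=I$. The NGCA model makes two assumptions about a hidden subspace $\Gamma$. The projection $P_\Gamma X$ is standard Gaussian, and it is independent of $P_{\Gamma^\perp}X$. The first assumption says what noise looks like. The second rules out, for example, a signal that is correlated with the magnitude of the noise.

The algorithm of Goyal and Shetty [GS19] searches for $\Gamma$ by descending, on the unit sphere, the function

$$S(u)=D\Big(\sqrt{1-t^2}\,\langle u,X\rangle+tZ\ \Big\|\ \mathcal N(0,1)\Big).$$

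Here $D$ is relative entropy and $Z$ is a standard Gaussian supplied by the algorithm. The first assumption alone makes $S$ vanish on $\Gamma$. The second explains why local search gets there: under independence, rotating $u$ towards $\Gamma$ runs the Ornstein–Uhlenbeck process on the marginal, and this lowers $S$.

With dependence, a rotation towards a Gaussian direction can raise $S$. This suggests the following question.

> *If $X$ is Gaussian on $\Gamma$ but otherwise arbitrary, how bad can a local minimum of $S$ be?*

### 1.2 Related Work

NGCA was formulated in [BKS+06]. Algorithms with finite-sample guarantees were given in [VX11, TV18, GS19]. All of them assume independence, and so does the cumulant method sketched in the appendix of [GS19]. The closest result to ours is in Section 7 of [GS19]: under independence, a direction with a small gradient and a non-negligible component in $\Gamma$ has small relative entropy. We take from that paper the objective, the smoothing, and the idea of removing Gaussian directions one at a time.

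A second line of work shows that *typical* marginals of a vector with concentrated norm are nearly Gaussian [Sud78, DF84]. See [Kla07, Kla26] for log-concave vectors, and [Ree17] for relative entropy after smoothing. These theorems do not control local minima, which may all lie in the exceptional set. Moreover, when $m\ll n$, a typical marginal of our $X$ need not be close to Gaussian. We borrow from this literature the principle that a small random rotation imitates the Ornstein–Uhlenbeck process. It appears, for instance, in Meckes' use of Stein's method [Mec12].

Second derivatives of the entropy of a projection have been computed before, to exhibit spurious optima in source separation [PV05] and in the study of Gaussian channels [PP09]. Lemma 5.1 is a formula of this kind. Using negative curvature to analyze local search is also standard; see [GHJY15]. We know of no earlier bound on all the local minima of $S$ in the absence of independence.

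### 1.3 Our Contribution

Write $m=\dim\Gamma$.

**The worst local minimum.** For $mt^2\ge C$, the largest possible value of $S$ at a local minimum is

$$\Theta\big(1/(mt^2)\big)$$

(Corollary 7.2 and Theorem 8.1). The upper bound is independent of $n$ and uses no subgaussian bound or moment gap. Thus local minima are forced to be asymptotically Gaussian exactly when $t\sqrt m\to\infty$.

**The shape of the landscape.** Wherever $S\ge\epsilon$, the Hessian is negative on all but $O(1/(t^2\epsilon))$ dimensions of $\Gamma$ (Theorem 7.1). This needs only a thin-shell condition on $\Gamma$. For every isotropic log-concave vector, it follows that all local minima satisfy $S=O(1/(nt^2))$, which is sharp in $n$. It also follows that the set $\{S<\epsilon\}$ is $(n-O(1/(t^2\epsilon)))$-connected.

**An algorithm.** The landscape theorem is general enough to apply to the empirical distribution itself. Suppose $m\ge C\delta^{-4}$. Then descent on the empirical entropy finds a marginal within Kolmogorov distance $\delta$ of Gaussian, using $O(n\delta^{-2}+\delta^{-16})$ samples and time $\mathrm{poly}(n,1/\delta)$ (Theorem 11.1). Here $X$ need not even have a mean. Under an identifiability condition, repeated runs recover all but $O(\delta^{-4})$ directions of $\Gamma$.

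**Dimension is needed.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds such a marginal when $m\le c/(\delta\sqrt{\log(1/\delta)})$ (Theorem 10.1).

We leave open the exact power of $1/\delta$ at which the problem becomes tractable, and the right dependence on $t$ for log-concave vectors.

### 1.4 Organization of the Paper

Sections 2–4 contain the preliminaries, the algorithm and a proof sketch. Sections 5–7 prove the landscape theorem, and Section 8 shows that it is sharp. Section 9 analyzes the descent on a sample, Section 10 proves hardness, and Section 11 derives the algorithmic guarantees. Appendix A justifies the differentiations.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. We write $g$ for the standard Gaussian density, $\gamma$ for its measure, and $Z$ for a standard Gaussian independent of $X$. The Kolmogorov distance $d_K$ is the supremum distance between distribution functions.

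Fix $0<t\le1/2$ and put $s=\sqrt{1-t^2}$. In Sections 5–8, $X$ is isotropic and $\mathbb E\|X\|^4<\infty$. The last condition only ensures that $S$ is $C^2$, and the size of this moment enters none of our bounds.

**Definition 2.1.** For a unit vector $u$, let $U=\langle u,X\rangle$ and $Y=sU+tZ$. Let $p$ be the density of $Y$, and let $\rho=(\log(p/g))'$. The relative entropy and the relative Fisher information are

$$S(u)=\int p\log\frac pg,\qquad J(u)=\mathbb E\rho(Y)^2 .$$

We write $\nabla^2S(u)$ for the Hessian on the sphere. Its value at a unit vector $v\perp u$ is the second derivative of $S(u\cos\theta+v\sin\theta)$ at $\theta=0$. Since $Y$ has at least the differential entropy of $tZ$, we have $0\le S\le\log(1/t)$.

**Fact 2.2** (Pinsker and Gaussian log-Sobolev inequalities; see [BGL14]). $2d_{TV}(Y,Z)^2\le S(u)\le J(u)/2$.

**Definition 2.3.** A subspace $\Gamma$ is *$\sigma$-thin* for $X$ if $\operatorname{Var}\|P_HX\|^2\le\sigma^2\dim H$ for every subspace $H\subseteq\Gamma$.

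This condition concerns only the law of $P_\Gamma X$. If that law is Gaussian, it holds with $\sigma^2=2$.

**Theorem 2.4** (Klartag–Lehec [KL25, Theorem 1.1]). Every isotropic log-concave vector $W\in\mathbb R^k$ satisfies $\operatorname{Var}\|W\|^2\le Ck$.

Projections preserve isotropy and log-concavity. So if $X$ is isotropic and log-concave, then $\mathbb R^n$ itself is $\sigma$-thin for an absolute constant $\sigma$.

**Fact 2.5** (see [Ver18, Section 8.3]). Draw $N$ independent samples from any distribution on $\mathbb R^n$. With probability at least $0.99$, the empirical and true probabilities of every halfspace differ by at most $C\sqrt{n/N}$.

## 3 The Algorithm

The algorithm whitens its sample and then works with the empirical distribution. It follows directions of negative curvature, since these are what our landscape theorem supplies.

**Algorithm 1: Entropy Descent.** The input is $x_1,\dots,x_N\in\mathbb R^n$ and $\delta\in(0,1/6)$.

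1. Set $t=\delta/10$, $\epsilon=t^2$, $M=CN^{3/2}t^{-5}$ and $\eta=\epsilon/(2M)$.
2. Choose an affine map $T$, one-to-one on the affine span of the sample, such that the uniform distribution on $Tx_1,\dots,Tx_N$ is isotropic. Let $\widehat S$ be the function $S$ for this distribution.
3. Start at any unit vector $u$. While $\widehat S(u)>\epsilon$:
   - Compute the least eigenvalue of $\nabla^2\widehat S(u)$ and a unit eigenvector $v$.
   - If the eigenvalue exceeds $-\epsilon/3$, return FAILURE.
   - Move to whichever of $u\cos\eta\pm v\sin\eta$ has the smaller value of $\widehat S$.
4. Return the affine function $f(x)=\langle u,Tx\rangle$.

If the affine span of the sample has dimension less than two, the algorithm returns FAILURE. We measure running time in arithmetic operations.

**Algorithm 2: Full Algorithm.** Start with $\Lambda=\{0\}$ and repeat the following.

1. Run Algorithm 1 on $O(\log n)$ fresh batches of samples of $P_{\Lambda^\perp}X$.
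2. Test each output $f$ on $O(\delta^{-2}\log n)$ further samples. Accept it if its empirical distribution is within Kolmogorov distance $2\delta$ of $\mathcal N(0,1)$.
3. If some $f$ is accepted, adjoin its normalized linear part to $\Lambda$. Otherwise return $\Lambda$.

## 4 Proof Sketch

**Theorem 4.1** (informal statement of Theorem 7.1). At any direction whose marginal is far from Gaussian, $S$ curves downwards in almost all dimensions of any large thin subspace.

If $\langle v,X\rangle$ is independent of $U$, the Hessian in direction $v$ is exactly $-J(u)$. Dependence adds two terms, and we bound their traces over a $k$-dimensional subspace $H$ of $\Gamma$.

The first term records how the second moment of $\langle v,X\rangle$ varies with $U$. Its trace involves only the single variable $\|P_HX\|^2$. By thinness it grows like $\sqrt k$, while the main term contributes $-kJ(u)$.

The second term records how the mean of $\langle v,X\rangle$ varies with $U$. It is nonnegative and can be large. However, $U$ is one-dimensional and is observed at resolution $t$, so it can predict only a limited number of orthogonal directions. We identify these directions by a Hermite expansion on intervals of length about $t$, and discard them.

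**Theorem 4.2** (informal statement of Theorem 8.1). A local minimum can have relative entropy of order $1/(mt^2)$.

In the example, the density of $U$ has a ripple of frequency $1/t$ and amplitude about $m^{-1/2}$. The ripple is correlated with the norm of the Gaussian part. This creates positive curvature of order $1/(mt^2)$ in every direction, enough to hold a skewed marginal at a local minimum.

**Theorem 4.3** (informal statement of Theorem 11.1). Linearly many samples suffice to find a nearly Gaussian marginal.

A fixed Gaussian subspace of dimension $k$ remains thin for the empirical distribution after $\mathrm{poly}(k)$ samples, whatever $n$ is. The landscape theorem therefore applies directly to $\widehat S$, and we never estimate a derivative of the population entropy. The ambient dimension matters only when Fact 2.5 transfers the final answer to $X$.

## 5 The Hessian of the Entropy

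Let $\varphi(y)=g(y/t)/t$, so that $p(y)=\mathbb E\varphi(y-sU)$.

**Lemma 5.1.** Let $v\perp u$ be a unit vector and $V=\langle v,X\rangle$. Then

$$\nabla^2S(u)[v,v]=-J(u)+A(v)+B(v),$$

where

$$A(v)=s^2\,\mathbb E\big[(V^2-1)\rho'(Y)\big],\qquad B(v)=s^2\int\frac{\big(\mathbb E[V\varphi'(y-sU)]\big)^2}{p(y)}\,dy .$$

*Proof.* Along the great circle, the density is $p_\theta(y)=\mathbb E\varphi(y-sU\cos\theta-sV\sin\theta)$. Its variance is always one, so $S$ differs from $\int p_\theta\log p_\theta$ by a constant. At $\theta=0$,

$$\dot p=-s\,\mathbb E[V\varphi'(y-sU)],\qquad \ddot p=s^2\,\mathbb E[V^2\varphi''(y-sU)]+s\,\mathbb E[U\varphi'(y-sU)].$$

Put $\ell=\log p$. The second derivative of $S$ is $\int\dot p^2/p+\int\ddot p\,\ell$, and the first integral is $B(v)$. Integration by parts gives

$$\int\ddot p\,\ell=s^2\,\mathbb E[V^2\ell''(Y)]-s\,\mathbb E[U\ell'(Y)].$$

We have $\mathbb E[Y\ell'(Y)]=-1$ and $\mathbb E\ell''(Y)=-\mathbb E\ell'(Y)^2=-1-J(u)$. Writing $sU=Y-tZ$ and integrating by parts in $Z$, we get

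$$s\,\mathbb E[U\ell'(Y)]=-1-t^2\,\mathbb E\ell''(Y).$$

Hence

$$\int\ddot p\,\ell=s^2\,\mathbb E[(V^2-1)\ell''(Y)]+\mathbb E\ell''(Y)+1=A(v)-J(u).$$

The last step uses $\rho'=\ell''+1$ and $\mathbb EV^2=1$. ∎

For a subspace $H\subseteq u^\perp$, we write $\operatorname{tr}_HA$ and $\operatorname{tr}_HB$ for the sums of $A$ and $B$ over an orthonormal basis of $H$.

## 6 Controlling the Effect of Dependence

In this section $\Gamma$ is $\sigma$-thin, $u$ is fixed, and $\kappa=\sqrt{1+\sigma^2}$. Applying thinness to a line gives $\mathbb E\langle v,X\rangle^4\le\kappa^2$ for every unit vector $v\in\Gamma$.

**Lemma 6.1.** If $H\subseteq\Gamma\cap u^\perp$ has dimension $k$, then $|\operatorname{tr}_HA|\le\sigma\sqrt{kJ(u)}/t$.

*Proof.* Gaussian integration by parts in $Z$ gives

$$\operatorname{tr}_HA=s^2\,\mathbb E\big[(\|P_HX\|^2-k)\rho'(Y)\big]=\frac{s^2}t\,\mathbb E\big[(\|P_HX\|^2-k)Z\cdot\rho(Y)\big].$$

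Since $Z$ is independent of $X$, the factor $(\|P_HX\|^2-k)Z$ has second moment at most $\sigma^2k$. Apply Cauchy–Schwarz. ∎

The next lemma is the main estimate. The only information about $U$ that it uses is the variance.

**Lemma 6.2.** For every $L>0$ there is a set of at most $4L$ vectors with the following property. Every subspace $H\subseteq\Gamma\cap u^\perp$ orthogonal to these vectors satisfies

$$\operatorname{tr}_HB\le\frac{50\kappa}{t^3\sqrt L}.$$

*Proof.* Put $R=sU/t$. A change of variables gives

$$t^2B(v)\le\int\frac{\big(\mathbb E[Vg'(z-R)]\big)^2}{\mathbb Eg(z-R)}\,dz .$$

*Splitting into cells.* For $i\in\mathbb Z$, let $I_i$ be the event $i-\frac12\le R<i+\frac12$. Let $\pi_i=\Pr[I_i]$ and $\mu_i=\mathbb E[R\mid I_i]$, omitting cells of probability zero. On $I_i$ we have $|R-\mu_i|\le1$, and $\operatorname{Var}(R\mid I_i)\le1/4$. By Jensen's inequality,

$$\mathbb E[g(z-R)\mid I_i]\ge\exp\mathbb E[\log g(z-R)\mid I_i]\ge e^{-1/8}g(z-\mu_i).$$

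The inequality $(\sum a_i)^2/\sum d_i\le\sum a_i^2/d_i$, valid for $d_i>0$, now gives

$$t^2B(v)\le e^{1/8}\sum_i\frac1{\pi_i}\int\frac{\big(\mathbb E[V\mathbf 1_{I_i}\,g'(z-R)]\big)^2}{g(z-\mu_i)}\,dz .$$

*Expanding in each cell.* Let $He_j$ be the monic Hermite polynomials. They are orthogonal in $L^2(\gamma)$, with squared norms $j!$. Their generating function gives

$$g'(z-d)=-g(z)\sum_{j\ge0}\frac{d^j}{j!}He_{j+1}(z).$$

The series converges in $L^2(\gamma)$, uniformly for $|d|\le1$. Define

$$b_{ij}=P_\Gamma\,\mathbb E\big[X(R-\mu_i)^j\mathbf 1_{I_i}\big].$$

For unit $v\in\Gamma\cap u^\perp$, orthogonality yields

$$t^2B(v)\le e^{1/8}\sum_{i,j}\frac{j+1}{j!}\cdot\frac{\langle b_{ij},v\rangle^2}{\pi_i}.\tag{1}$$

By Hölder's inequality and the fourth-moment bound on $\Gamma$,

$$\|b_{ij}\|^2\le\kappa\,\pi_i^{3/2}.\tag{2}$$

*Discarding directions.* Take the vectors $b_{ij}$ with $(|i|+1)2^j\le L$. There are at most $\sum_j2L2^{-j}=4L$ of them. If $H$ is orthogonal to all of these, then (1) and (2) give

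$$t^2\operatorname{tr}_HB\le e^{1/8}\kappa\sum_{j\ge0}\frac{j+1}{j!}\sum_{i:\,|i|+1>L2^{-j}}\sqrt{\pi_i}.$$

We have

$$\sum_i\pi_i(|i|+1)^2\le\mathbb E\big(|R|+\tfrac32\big)^2\le\frac4{t^2},\qquad \sum_{i:\,|i|+1>a}\frac1{(|i|+1)^2}\le\frac4a\quad(a>0).$$

By Cauchy–Schwarz, the inner sum is at most $4\cdot2^{j/2}/(t\sqrt L)$. Finally,

$$4e^{1/8}\sum_{j\ge0}\frac{(j+1)2^{j/2}}{j!}=4e^{1/8}(1+\sqrt2)e^{\sqrt2}<50 .\qquad∎$$

## 7 From Large Entropy to Negative Curvature

Put $K_\sigma=1200(1+\sigma^2)$.

**Theorem 7.1** (Landscape Theorem). Let $\Gamma$ be a $\sigma$-thin subspace of dimension $m$, and let $0<\epsilon\le1$. If $J(u)\ge\epsilon$, then $\Gamma\cap u^\perp$ has a subspace of dimension at least

$$m-\frac{K_\sigma}{t^2\epsilon}$$

whose unit vectors $v$ all satisfy $\nabla^2S(u)[v,v]<-J(u)/2$. In particular, this holds whenever $S(u)\ge\epsilon/2$.

*Proof.* Write $J=J(u)$ and restrict the Hessian to $\Gamma\cap u^\perp$. Let $H$ be the span of the eigenvectors with eigenvalue at least $-J/2$, and let $k=\dim H$. We bound $k$, assuming $k\ge1$.

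Apply Lemma 6.2 with $L=k/8$. The vectors of $H$ orthogonal to the resulting set form a subspace $H'$ of dimension at least $k/2$. Average Lemma 5.1 over an orthonormal basis of $H'$, and put $\beta=1/(kt^2)$. Lemmas 6.1 and 6.2 give

$$-\frac J2\le-J+\sigma\sqrt{2\beta J}+283\,\kappa\beta^{3/2}.$$

Since $\sigma\sqrt{2\beta J}\le J/4+2\sigma^2\beta$, it follows that

$$J\le8\sigma^2\beta+1132\,\kappa\beta^{3/2}.$$

If $\beta\le1$, this gives $\epsilon\le1140(1+\sigma^2)\beta$. If $\beta>1$, the same bound holds because $\epsilon\le1$. Hence $k\le1140(1+\sigma^2)/(t^2\epsilon)$.

The other eigenvectors span a space of dimension at least $m-1-k$, which proves the first assertion. The second follows from Fact 2.2. ∎

**Corollary 7.2.** If $mt^2>K_\sigma$, then every local minimum $u$ of $S$ satisfies

$$2S(u)\le J(u)\le\frac{K_\sigma}{mt^2}.$$

In particular:

1. If $P_\Gamma X$ is Gaussian and $mt^2>3600$, every local minimum has $S(u)\le1800/(mt^2)$.
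2. If $X$ is log-concave and $nt^2>C$, every local minimum has $S(u)\le C/(nt^2)$.

*Proof.* If $J(u)>K_\sigma/(mt^2)$, then Theorem 7.1 with $\epsilon=\min\{J(u),1\}$ gives a direction of negative curvature. This is impossible at a local minimum. For the special cases, use $\sigma^2=2$ and Theorem 2.4 respectively. ∎

The number of negative directions also constrains the topology of the set of nearly Gaussian marginals. Recall that a nonempty space is *$r$-connected* if every continuous map into it from a sphere of dimension at most $r$ is null-homotopic.

**Corollary 7.3.** Let $0<\epsilon\le1$, and suppose that $q=\lceil m-K_\sigma/(t^2\epsilon)\rceil\ge2$. Then $\Omega=\{u:S(u)<\epsilon\}$ is $(q-2)$-connected.

*Proof.* By Theorem 7.1, $\Omega$ contains the global minima of $S$. Consider a map into $\Omega$ from a sphere of dimension $i\le q-2$. Choose $\epsilon'\in[\epsilon/2,\epsilon)$ such that $S\le\epsilon'$ on its image.

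Choose a smooth Morse function $\widetilde S$ within $(\epsilon-\epsilon')/3$ of $S$ in $C^2$. Choose a regular value $a$ of $\widetilde S$ in the open middle third of $(\epsilon',\epsilon)$. Then $\Omega'=\{\widetilde S\le a\}$ contains the image of the map and lies in $\Omega$.

Outside $\Omega'$ we have $S\ge\epsilon/2$. By Theorem 7.1, each critical point of $\widetilde S$ there has index at least $q$. By Morse theory [Mil63, §3], $\mathbb S^{n-1}$ is obtained from $\Omega'$, up to homotopy, by attaching cells of dimension at least $q$. So $\Omega'$ and $\mathbb S^{n-1}$ have the same homotopy groups in dimensions up to $q-2$. These are trivial because $q\le n$. ∎

For log-concave $X$ we can take $m=n$. For fixed $t$ and $\epsilon$, the nearly Gaussian directions are then as highly connected as the whole sphere, up to an additive constant.

## 8 Spurious Local Minima

**Theorem 8.1.** For every $m\ge1$ and $0<t\le1/2$, there is an isotropic vector $X=(U,W)\in\mathbb R\times\mathbb R^m$ with the following properties.

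1. $W$ is standard Gaussian, and the density of $X$ is at most twice the standard Gaussian density.
2. The direction $u=(1,0,\dots,0)$ is a strict local minimum of $S$.
3. $S(u)\ge c\min\{1,1/(mt^2)\}$.

There is also an isotropic log-concave $X$ that satisfies 1 and 2 and has $S(u)\ge c/m$.

*Proof.* Norms of functions in this proof are taken in $L^2(\gamma)$.

*The ripple.* For $\omega\ge2$, let

$$\phi_\omega(x)=\sin\omega x-\omega e^{(1-\omega^2)/2}\sin x .$$

This function is bounded by $2$ and is orthogonal to $1$, $x$ and $x^2$. Also

$$\int x^3\phi_\omega\,d\gamma=-(\omega^3-\omega)e^{-\omega^2/2}.\tag{3}$$

The channel $x\mapsto sx+tZ$ takes the signed density $\phi_\omega g$ to $F_\omega g$, where

$$F_\omega(y)=\mathbb E\phi_\omega(sy+tZ)=e^{-\omega^2t^2/2}\Big(\sin\omega sy-\omega e^{-s^2(\omega^2-1)/2}\sin sy\Big).$$

Fix $\omega$ with $100\le\omega\le\min\{50/t,100\sqrt m\}$. Put $\alpha=e^{-\omega^2t^2/2}\ge c$ and $D=\|F_\omega'\|$. We have $\omega e^{-s^2(\omega^2-1)/2}\le1$ and $\|\cos\omega sy\|^2\ge1/2$. Therefore

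$$\frac{\alpha\omega}2\le D\le2\omega,\qquad \|yF_\omega\|\le2\alpha\le\frac D{25}.\tag{4}$$

We also have $\|F_2'\|\le\sup|\phi_2'|\le3$.

*The radial factor.* Let $\xi(w)$ be $\arctan\big(\sqrt{1+\|w\|^2}-\sqrt m\big)$ minus its Gaussian mean. Then $|\xi|\le\pi$, $\|\nabla\xi\|\le1$ and $\|\nabla^2\xi\|_{\rm op}\le C$ at every point. For a standard Gaussian $W$, put

$$\chi=\mathbb E[\xi(W)(W_1^2-1)]=\frac1m\,\mathbb E\langle W,\nabla\xi(W)\rangle .$$

The integrand on the right lies between $0$ and $\|W\|$. It is at least $c\sqrt m$ when $\|W\|\ge\sqrt m/2$ and $\big|\|W\|-\sqrt m\big|\le2$, an event of probability at least $c$. So $c/\sqrt m\le\chi\le1/\sqrt m$.

*The distribution.* Take $0<\lambda\le1/20$, $a=\lambda\chi/32$ and $b=aD/50$. Give $X$ the density

$$1+b\,\phi_2(x)+\big(a-\lambda\xi(w)\big)\phi_\omega(x)\tag{5}$$

with respect to standard Gaussian measure. Since $a\le\lambda/32$ and $b\le\lambda/8$, this differs from $1$ by at most $7\lambda\le1/2$. The orthogonality properties of $\phi_2$ and $\phi_\omega$ show that $W$ is standard Gaussian and that $U$ has mean zero and variance one. Symmetry under $w\mapsto-w$ gives $\mathbb E[W\mid U]=0$. Thus $X$ is isotropic and $B=0$ at $u$. The same symmetry makes $u$ a critical point.

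*The Hessian.* The density of $Y$ is $rg$, where $r=1+bF_2+aF_\omega$ lies in $[1/2,2]$. So $\rho=r'/r$, and

$$J(u)=\int\frac{r'^2}r\,d\gamma\le2(aD+3b)^2\le3a^2D^2 .$$

For any unit $v\perp u$, the signed measure $\mathbb E[(V^2-1);\,Y\in dy]$ has density $-\lambda\chi F_\omega g$. Integrating by parts,

$$A(v)=s^2\lambda\chi\int\frac{aF_\omega'+bF_2'}{r}\,\big(F_\omega'-yF_\omega\big)\,d\gamma .$$

By (4) and Cauchy–Schwarz, the integral is at least

$$\frac{aD^2}2-\frac{2aD^2}{25}-6b\cdot\frac{26D}{25}\ge\frac{aD^2}4 .$$

Since $s^2\ge3/4$ and $\lambda\chi=32a$, we get $A(v)\ge6a^2D^2$. Lemma 5.1 gives $\nabla^2S(u)[v,v]\ge3a^2D^2>0$. So $u$ is a strict local minimum.

*The value.* For $0<r\le2$ we have $r\log r-r+1\ge(r-1)^2/4$. Testing $r-1$ against $He_3$ gives

$$S(u)\ge\tfrac14\|r-1\|^2\ge\tfrac1{24}\big(s^3\,\mathbb EU^3\big)^2 .$$

By (3), the contributions of $a$ and $b$ to $\mathbb EU^3$ have the same sign. Hence

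$$S(u)\ge cb^2\ge c\lambda^2\omega^2/m .$$

For the first example, take $\lambda=1/20$ and $\omega=\max\{100,\min\{1/t,\sqrt m\}\}$.

For the second, take $\omega=100$. The logarithm of (5) then has Hessian of operator norm at most $C\lambda$. So $X$ is log-concave when $\lambda$ is a small enough absolute constant. ∎

## 9 Analysis of the Descent Algorithm

From now on $X$ is an arbitrary random vector in $\mathbb R^n$. We say that $X$ has a *Gaussian image of dimension $m$* if some affine map takes it to $\mathcal N(0,I_m)$. Let $\widehat X$ be the whitened empirical vector in Algorithm 1, and let $\widehat{\mathbb E}$ denote averaging over the sample.

**Lemma 9.1.** Suppose that $X$ has a Gaussian image $G$ of dimension $k$, and that $N\ge Ck^4$. With probability at least $0.99$, $\widehat X$ has a $\sqrt{48}$-thin subspace of dimension $k$.

*Proof.* The polynomials of degree at most two in $G$ have an orthonormal Hermite basis of size at most $(k+1)^2$. Its members have bounded fourth moments. Their empirical Gram matrix is therefore at expected squared Frobenius distance $O(k^4/N)$ from the identity. By Markov's inequality, with probability at least $0.99$, every such polynomial $q$ satisfies

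$$\tfrac12\,\mathbb Eq^2\le\widehat{\mathbb E}q^2\le2\,\mathbb Eq^2 .\tag{6}$$

The map $u\mapsto\langle u,\widehat X\rangle$ is an isometry onto the empirically centered affine functions on the sample. Let $\widehat\Gamma$ correspond to those that are affine functions of $G$. By (6), it has dimension $k$.

An orthonormal basis of a $j$-dimensional subspace of $\widehat\Gamma$ corresponds to the $j$ coordinates of some $QG+d$. By (6), their population Gram matrix satisfies $QQ^T+dd^T\preceq2I_j$. Apply (6) again, now to $\|QG+d\|^2$ minus its population mean. The empirical variance of $\|QG+d\|^2$ is then at most

$$2\operatorname{Var}\|QG+d\|^2=4\|QQ^T\|_F^2+8\|Q^Td\|^2\le16j+32\le48j .\qquad∎$$

**Lemma 9.2.** Algorithm 1 can be implemented in time $\mathrm{poly}(n,N,1/\delta)$. If $\widehat X$ has a $\sigma$-thin subspace of dimension greater than $K_\sigma/t^4$, the algorithm does not fail, and it stops at a point with $\widehat S(u)\le2\epsilon$.

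*Proof.* Isotropy gives $\|\widehat X\|\le\sqrt N$. Along any great circle, and for $j\le3$,

$$|\partial_\theta^jp_\theta(y)|\le C\big(\sqrt N/t\big)^j\,p_\theta(y)\,\mathbb E\big[(1+|Z|)^j\mid Y=y\big].$$

The third derivative of $\widehat S$ is

$$\int\Big(\partial_\theta^3p\cdot\log p+\frac{3\dot p\,\ddot p}{p}-\frac{\dot p^3}{p^2}\Big).$$

Appendix A gives $|\log p|\le C(1+y^2)/t^2$. By conditional Hölder inequalities, the third derivative is therefore at most $M=CN^{3/2}t^{-5}$ in absolute value.

The values of $\widehat S$ and of its Hessian are one-dimensional integrals of explicit functions. These functions have polynomially bounded derivatives, and Gaussian decay outside an interval of polynomial length. Quadrature computes them to any inverse-polynomial accuracy in polynomial time.

Evaluate the loop condition to accuracy $\epsilon/2$. Compute $v$ and the eigenvalue so that the reported value is within $\epsilon/20$ of both $\nabla^2\widehat S(u)[v,v]$ and the true least eigenvalue. Whenever a step is taken, we then have $\nabla^2\widehat S(u)[v,v]\le-\epsilon/4$. The average of $\widehat S$ over the two candidate points is at most

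$$\widehat S(u)-\frac{\epsilon\eta^2}8+\frac{M\eta^3}6=\widehat S(u)-\frac{\epsilon\eta^2}{24}.$$

If the candidates are evaluated to accuracy $\epsilon\eta^2/100$, each step lowers $\widehat S$ by at least $\epsilon\eta^2/50$. Since $0\le\widehat S\le\log(1/t)$, the number of steps is polynomial.

Whenever the loop is entered, $\widehat S(u)\ge\epsilon/2$. Recall that $\epsilon=t^2$. Under the thinness hypothesis, Theorem 7.1 gives an eigenvalue below $-\epsilon/2$, so the algorithm does not fail. On leaving the loop, $\widehat S(u)\le2\epsilon$. ∎

We also need to remove the smoothing. The following is a standard inequality of Esseen type.

**Lemma 9.3.** If $t\le1/10$ and $d_K(sU+tZ,\mathcal N(0,1))\le t$, then $d_K(U,\mathcal N(0,1))\le4t$.

*Proof.* Let $\Delta$ be the distribution function of $U$ minus that of $\mathcal N(0,1)$. Put $d=\sup|\Delta|$ and $\tau=t/s$. The hypothesis says that $|\mathbb E\Delta(x+\tau Z)|\le t$ for all $x$.

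Suppose that $d=\sup\Delta$; the other case is symmetric. For any $x_0$, monotonicity gives $\Delta\ge\Delta(x_0)-2\tau$ on $[x_0,x_0+4\tau]$. Take $x=x_0+2\tau$ and let $\Delta(x_0)$ tend to $d$. Since $\Pr[|Z|\le2]>0.95$, we obtain $t\ge0.9d-2\tau$. Hence $d\le4t$. ∎

## 10 Hardness for Small Gaussian Subspaces

We use the hardness of set splitting [Gur04]. For some absolute constant $c_0>0$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those in which every 2-coloring leaves more than a $c_0$ fraction of the edges monochromatic. Algorithms in this section read their samples to polynomially many bits.

**Theorem 10.1.** Fix $m\ge1$ and $\delta\in(0,1/6)$ with $m\delta\sqrt{\log(1/\delta)}\le c$. Suppose that a randomized polynomial-time algorithm, given samples of any $X$ with a Gaussian image of dimension $m$, finds with probability at least $2/3$ an affine $f$ with $d_K(f(X),\mathcal N(0,1))\le\delta$. Then $\mathrm{NP}=\mathrm{RP}$.

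*Proof.* Given a hypergraph, define a random vector $a$ as follows. Pick a uniform edge $\{i,j,k\}$, and then pick uniformly one of

$$e_i,\quad e_j,\quad e_k,\quad e_i+e_j+e_k .$$

Let $X=(G_1a_1,\dots,G_ma_m)$, where the $a_l$ are copies of $a$, the $G_l$ are standard Gaussians, and all are independent. This vector can be sampled efficiently to any polynomial number of bits.

A proper $\pm1$ coloring $w$ has $|\langle w,a\rangle|=1$ always. In that case the variables $G_l\langle w,a_l\rangle$ form a Gaussian image of dimension $m$. It remains to extract a good coloring from any valid output $f$.

Let $(w_1,\dots,w_m)$ be the linear part of $f$. Put $T_l=\langle w_l,a_l\rangle^2$, $T=\sum_lT_l$ and $\zeta=\delta\sqrt{\log(1/\delta)}$. Conditionally on the $a_l$, the variable $f(X)$ is Gaussian with a fixed mean and variance $T$. Hence

$$|\mathbb Ee^{\mathrm izf(X)}|=\mathbb Ee^{-z^2T/2}.$$

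Both $f(X)$ and $\mathcal N(0,1)$ put mass $O(\delta)$ outside the interval $|x|\le\sqrt{2\log(1/\delta)}$. Integration by parts on that interval shows that their characteristic functions differ by at most $C\zeta$ for $|z|\le2$. Therefore

$$|\mathbb Ee^{-T}-e^{-1}|+|\mathbb Ee^{-2T}-e^{-2}|\le C\zeta .$$

Put $\tau_l=-\log\mathbb Ee^{-T_l}\ge0$ and $\nu_l=\mathbb E(e^{\tau_l-T_l}-1)^2$. By independence, for small $\zeta$,

$$\frac12\le\sum_l\tau_l\le2,\qquad 1+\sum_l\nu_l\le\prod_l(1+\nu_l)=\frac{\mathbb Ee^{-2T}}{(\mathbb Ee^{-T})^2}\le1+C\zeta .$$

Since $\sum_l\tau_l^2\ge1/(4m)$, some $l$ has $\tau_l>0$ and $\nu_l\le Cm\zeta\tau_l^2$. If $T_l\notin[\tau_l/2,2\tau_l]$, then $|e^{\tau_l-T_l}-1|\ge c\tau_l$. So this event has probability at most $Cm\zeta$.

Color the vertices by the signs of the coordinates of $w_l$, breaking ties arbitrarily. If the three squared coordinates on a monochromatic edge are all at least $\tau_l/2$, then the square of their sum is at least $9\tau_l/2$. So on every monochromatic edge, one of the four choices of $a$ puts $T_l$ outside $[\tau_l/2,2\tau_l]$. The fraction of monochromatic edges is therefore at most $4Cm\zeta\le c_0$.

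Trying all $m$ colorings distinguishes the two cases of set splitting, with one-sided error. ∎

## 11 Putting it All Together

**Theorem 11.1.** Let $\delta\in(0,1/6)$, and let $X\in\mathbb R^n$ be any random vector with a Gaussian image of dimension at least $C\delta^{-4}$. Algorithm 1, run on $N=O(n\delta^{-2}+\delta^{-16})$ samples, takes time $\mathrm{poly}(n,1/\delta)$. With probability at least $0.9$, it returns an affine function $f$ with

$$d_K\big(f(X),\mathcal N(0,1)\big)\le\delta .$$

*Proof.* Take $\sigma^2=48$ and $k=\lfloor K_\sigma/t^4\rfloor+1=O(\delta^{-4})$. Apply Lemma 9.1 to $k$ coordinates of the Gaussian image. With probability at least $0.99$, Lemma 9.2 applies and the algorithm stops with $\widehat S(u)\le2t^2$.

By Pinsker's inequality, the smoothed empirical marginal is then within Kolmogorov distance $t$ of Gaussian. By Lemma 9.3, the empirical distribution of $f$ is within $4t<\delta/2$ of Gaussian.

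The sets $\{f\le a\}$ are halfspaces. By Fact 2.5, with probability at least $0.99$, their empirical and true probabilities all differ by at most $\delta/2$. ∎

To recover $\Gamma$ itself, we need to assume that directions far from it are not Gaussian.

**Corollary 11.2.** Let $P_\Gamma X$ be standard Gaussian, with $\dim\Gamma=m$, and let $0<\alpha\le1/2$. Suppose that for every unit vector $u$ with $\operatorname{dist}(u,\Gamma)>\alpha$, the marginal $\langle u,X\rangle$ is at Kolmogorov distance more than $3\delta$ from every Gaussian law. Then Algorithm 2 takes time $\mathrm{poly}(n,1/\delta)$. With probability at least $0.9$, it finds at least $m-C\delta^{-4}$ orthonormal vectors, each within distance $\alpha$ of $\Gamma$, and their span satisfies

$$\|P_\Lambda-P_\Gamma\|_F^2\le C\delta^{-4}+4\alpha^2m .$$

*Proof.* After $j$ rounds, $P_{\Lambda^\perp}X$ is exactly Gaussian on $\Gamma\cap\Lambda^\perp$, which has dimension at least $m-j$. So Theorem 11.1 applies as long as $m-j\ge C\delta^{-4}$.

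Use the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the rounds. With probability at least $0.9$, every test measures the Kolmogorov distance to within $\delta$, and every round in which Theorem 11.1 applies has a successful run. On this event the algorithm completes at least $m-C\delta^{-4}$ rounds. Each accepted $f$ is within $3\delta$ of Gaussian. Its linear part is therefore nonzero, and its direction is within $\alpha$ of $\Gamma$.

If the final dimension is $j$, then $m\ge\operatorname{tr}(P_\Lambda P_\Gamma)\ge j(1-\alpha^2)$. In particular $j\le2m$, and

$$\|P_\Lambda-P_\Gamma\|_F^2=j+m-2\operatorname{tr}(P_\Lambda P_\Gamma)\le m-j+2\alpha^2j\le C\delta^{-4}+4\alpha^2m .\qquad∎$$

## Appendix A: Regularity after Smoothing

Let $X$ be isotropic with $\mathbb E\|X\|^4<\infty$. For $\|w\|<2$, let $p_w$ be the density of $Y=s\langle w,X\rangle+tZ$, and put $\ell=\log p_w$.

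**Growth bounds.** Jensen's inequality gives

$$\exp\Big(-\frac{y^2+\|w\|^2}{2t^2}\Big)\le\sqrt{2\pi}\,t\,p_w(y)\le1 .$$

So $|\ell(y)|\le C(1+y^2)/t^2$. By Bayes' formula,

$$\mathbb E\big[e^{Z^2/2}\mid Y=y\big]=\frac1{\sqrt{2\pi}\,t\,p_w(y)} .$$

A second use of Jensen's inequality gives $\mathbb E[Z^2\mid Y=y]\le(y^2+\|w\|^2)/t^2$. Also,

$$\ell'(y)=-\frac{\mathbb E[Z\mid Y=y]}t,\qquad \ell''(y)=\frac{\operatorname{Var}(Z\mid Y=y)-1}{t^2}.$$

Thus $\ell'$ grows at most linearly, and $\ell''$ at most quadratically. This justifies the Gaussian integrations by parts in Sections 5 and 6, conditionally on $X$. The fourth-moment assumption makes the resulting expectations finite. The identities $\mathbb E[Y\ell'(Y)]=\int yp_w'=-1$ and $\mathbb E[\ell''(Y)+\ell'(Y)^2]=\int p_w''=0$ follow from Fubini's theorem.

**Differentiability.** The first two derivatives of $p_w\log p_w$ in $w$ are

$$(1+\ell)\nabla p_w\qquad\text{and}\qquad(1+\ell)\nabla^2p_w+\frac{\nabla p_w\nabla p_w^T}{p_w}.$$

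They are continuous in $w$. Using Cauchy–Schwarz for the last term, their norms are bounded by

$$\Psi_w(y)=C_t(1+y^2)\,\mathbb E\big[(1+\|X\|^2)(1+z^2)\varphi(z)\big],\qquad z=y-s\langle w,X\rangle,$$

where $C_t$ depends only on $t$. The function $\Psi_w(y)$ is continuous in $w$, and $\int\Psi_w\,dy$ is a polynomial in $w$ with finite coefficients. By the generalized dominated convergence theorem, both derivatives depend continuously on $w$ as elements of $L^1(dy)$. Hence $w\mapsto\int p_w\log p_w$ is $C^2$, and it may be differentiated twice under the integral sign.
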